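\documentclass[11pt]{article}
\usepackage[tmargin=1in, lmargin=1.25in, rmargin=1.25in, bmargin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{mathtools, amssymb, amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand*{\R}{\mathbb{R}}
\newcommand*{\cA}{\mathcal{A}}
\newcommand*{\cC}{\mathcal{C}}
\newcommand*{\cV}{\mathcal{V}}
\newcommand*{\bits}{\{-1,1\}}
\let\eps\epsilon
\DeclareMathOperator*{\pr}{\mathbb{P}}
\DeclareMathOperator*{\ex}{\mathbb{E}}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\sgn}{sign}
\DeclarePairedDelimiter{\inn}{\langle}{\rangle}

\title{Truncating the Query Suffices for Distribution-Free Correlational SQ Lower Bounds}
\author{Claude}
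\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit distribution-free learning of Boolean functions from correlational statistical queries (CSQs). Gollakota, Karmalkar and Klivans \cite{GKK20} showed that high threshold degree makes PAC learning hard in this model, and that high approximate degree does the same for agnostic learning. Both results come from their main theorem, a bound on correlational variance, which they deduce from Sherstov's formula for the singular values of a pattern matrix.

We prove that theorem, with the same hard family and the same bound, by deleting monomials from the query and applying Jensen's inequality and Parseval's identity once each. The proof uses no matrices and never takes the Fourier transform of the target or of its distribution. We also derive the two learning lower bounds in full.
\end{abstract}

\section{Introduction}

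Many distribution-free learning algorithms work by fitting a low-degree polynomial to the data. If every function in a class on $n$ bits is the sign of a degree-$d$ polynomial, then the class is PAC learnable in time $n^{O(d)}$ (see e.g.\ \cite{KS04}). If every function is pointwise close to such a polynomial, then the class is agnostically learnable in comparable time \cite{KKMS08}. The least degrees for which these representations exist are the \emph{threshold degree} and the \emph{approximate degree}.

Extending work of Malach and Shalev-Shwartz \cite{MS22} on DNF formulas, Gollakota, Karmalkar and Klivans \cite{GKK20} showed that a learner limited to correlational queries must pay exponentially in these degrees. The terms in the following statements are defined in Section~\ref{sec:prelim}.

\begin{theorem}[{\cite[Theorem 1.1]{GKK20}}]\label{thm:pac-intro}
Suppose that $\cC$ is closed under pattern restrictions and contains a function on $n/2$ bits of threshold degree at least $d$. Then distribution-free PAC learning of $\cC$ on $n$ bits to error $\frac13$ takes $\Omega(2^d\tau^2)$ correlational queries of tolerance $\tau$.
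\end{theorem}

\begin{theorem}[{\cite[Theorem 1.2]{GKK20}}]\label{thm:agn-intro}
Suppose that $\cC$ is closed under pattern restrictions and contains a function on $n/2$ bits of $\frac12$-approximate degree at least $d$. Then distribution-free agnostic learning of $\cC$ on $n$ bits to excess error $\frac1{100}$ takes $\Omega(2^d\tau^2)$ correlational queries of tolerance $\tau$.
\end{theorem}

Linear programming duality reduces both statements to the main theorem of \cite{GKK20}, which is our subject.

\begin{theorem}[{\cite[Theorem 3.1 and Corollary 3.2]{GKK20}}]\label{thm:main-intro}
Let $n>k$ be a multiple of $k$. Suppose that under some distribution $\mu$, the function $f:\bits^k\to\bits$ has zero correlation with every polynomial of degree less than $d$. Then the functions $x\mapsto f(x_V\oplus w)$ of the $(n,k,f)$-pattern matrix class can be paired with distributions so that the resulting family has correlational variance at most $(k/n)^d$. Learning this family to error $\frac13$ takes $\Omega((n/k)^d\tau^2)$ correlational queries of tolerance $\tau$.
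\end{theorem}

Here $V$ is a hidden set of $k$ coordinates and $w$ is a hidden choice of signs. The case $k=n/2$ is Theorem 1.3 of \cite{GKK20}.

Our contribution is a simpler proof of the variance bound. The only monomials of a query that can correlate with the target are those that lie inside $V$ and have degree at least $d$. Delete the others. The squared correlation is then at most the mean square of what remains. We know little about the distribution under which this mean is taken, but averaging over $w$ makes it uniform. Under the uniform distribution the mean square is the sum of the squared coefficients that survived, and each survives with probability at most $(k/n)^d$.

Section~\ref{sec:main} writes this out in three displayed lines. It relies on no earlier lemma, from this paper or any other, beyond Parseval's identity and the inequality $(\ex Y)^2\le\ex Y^2$.

\subsection{Related and prior work}

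\paragraph{The spectral proof} The hard family and the passage from variance to learning are due to \cite{MS22,GKK20}, and we claim no novelty for either. To bound the variance, \cite{GKK20} pass to the spectral norm of a matrix, recognize it as the pattern matrix of a multiple of $f\mu$, estimate the Fourier coefficients of $f\mu$, and invoke \cite[Theorem 4.3]{She11}. That theorem carries the weight of the argument. Its proof splits the matrix into $2^k$ pattern matrices of parities, shows that these are mutually orthogonal, applies a lemma on the singular values of such sums, and computes the spectrum of each summand. None of these steps occurs here. In exchange, we obtain only the upper bound that learning requires, whereas Sherstov finds the whole spectrum. As \cite{GKK20} explain, qualitative versions of their results also follow by combining \cite{Fel08,Fel12} with \cite{She08,She11}.

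\paragraph{XOR functions} A second route from degree to bounds of this kind has two stages. The selector construction of Krause and Pudl\'ak \cite{KP97} turns high degree into high weight, and the diagonalization of matrices of the form $[F(x\oplus y)]$ by characters turns high weight into a spectral bound. See Chattopadhyay and Mande \cite{CM17}, and \cite[Chapter 10]{BT22} for a survey of the area. This route, like the first, analyzes the dependence on $w$ exactly, through the Fourier transform of a dual witness. Our proof skips that analysis, because after Jensen's inequality the target is gone and $w$ affects only the law of $x$.

\paragraph{Random restrictions and expansions of the query} Our last step is the standard computation of Fourier weight under a random choice of coordinates \cite{LMN93}, \cite[Chapter 4]{OD14}. That a long monomial rarely survives a random selection is also the idea behind \cite{KP97}. The arguments closest in spirit to ours let orthogonality remove the low-degree part of a test function and let a random embedding shrink the rest. Lee, Raghavendra and Steurer \cite[Section 3]{LRS15} do this for semidefinite rank, and Diakonikolas, Kane, Ren and Sun \cite{DKRS23} do it for statistical queries in Gaussian space. Joshi, Misiakiewicz and Srebro \cite{JMS24} give related query bounds for juntas under a fixed product distribution, with constants that depend on the junta.

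\paragraph{Beyond correlational queries} All lower bounds below concern CSQ learners only, and this restriction matters. General statistical queries are strictly stronger in the distribution-free setting \cite{Fel08}. Moreover, Alman, Patel and Servedio \cite{APS26} learn intersections of two halfspaces from examples in time $2^{\tilde O(\sqrt n)}$, although this class has threshold degree $\Omega(n)$ \cite{She13}.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation} For a distribution $D$ on $\bits^n$, put $\inn{f,g}_D=\ex_{x\sim D}[f(x)g(x)]$. The uniform distribution is $U$. We write $x_V$ for the coordinates of $x$ in $V\subseteq[n]$, in increasing order, and $\oplus$ for the coordinatewise product. Every $\phi:\bits^n\to\R$ is a combination $\sum_{T\subseteq[n]}\widehat\phi(T)\chi_T$ of the monomials $\chi_T(x)=\prod_{i\in T}x_i$. These are orthonormal under $U$, which gives Parseval's identity $\ex_U[\phi^2]=\sum_T\widehat\phi(T)^2$.

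\subsection{Learning in the statistical query model}

In the correlational version of Kearns's model \cite{Kea98}, a learner faces an unknown distribution of labeled examples $(x,y)\in\bits^n\times\bits$. It adaptively submits queries $\phi:\bits^n\to[-1,1]$, and an oracle answers each with a number within the \emph{tolerance} $\tau>0$ of $\ex[y\phi(x)]$. The learner then outputs $h:\bits^n\to\bits$, whose \emph{error} is $\pr[h(x)\ne y]=\frac12(1-\ex[yh(x)])$.

A distribution-free \emph{PAC learner} for $\cC$ must reach the required error whenever $y=f(x)$ for some $f\in\cC$, whatever the distribution of $x$. A distribution-free \emph{agnostic learner} with excess error $\eps$ must reach error at most $\mathsf{opt}+\eps$ on every labeled distribution, where $\mathsf{opt}$ is the least error of a function in $\cC$. Learners may be randomized. Throughout, $p\ge\frac23$ denotes their guaranteed success probability against every valid oracle, so $p=1$ for deterministic learners.

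\subsection{Correlational variance}

A \emph{family} $\cA$ is a finite list of pairs $(f,D)$, each consisting of a Boolean function and a distribution on $\bits^n$. To learn $\cA$ is to succeed on the examples $(x,f(x))$, $x\sim D$, for every pair in the list.

\begin{definition}[Correlational variance \cite{MS22}]
With $(f,D)$ drawn uniformly from the list,
\[ \var(\cA)=\sup_{\phi:\bits^n\to[-1,1]}\ \ex_{(f,D)\sim\cA}\inn{f,\phi}_D^2 . \]
\end{definition}

Small variance forces many queries, by the usual adversary who answers zero \cite[Theorem 7]{MS22}. We include the argument for completeness.

\begin{lemma}\label{lem:adversary}
If $\var(\cA)\le1/M$ and $\gamma>0$, then learning $\cA$ to error $\frac12(1-\gamma)$ takes at least $\tau^2(pM-\gamma^{-2})$ correlational queries of tolerance $\tau$.
\end{lemma}
\begin{proof}
Take a learner with a budget of $q$ queries, and an oracle that answers $0$ whenever this is valid. Fix the learner's coins. Let $\phi_1,\dots,\phi_q$ and $h$ be its queries and output when all answers are $0$, chosen arbitrarily where that run leaves them undefined. They do not depend on $(f,D)$. The learner succeeds on $(f,D)$ only if $|\inn{f,\phi_i}_D|>\tau$ for some $i$, or $\inn{f,h}_D\ge\gamma$. By Markov's inequality for the squares and a union bound, this holds for at most a fraction $(q\tau^{-2}+\gamma^{-2})/M$ of $\cA$. Averaging over the coins gives $p\le(q\tau^{-2}+\gamma^{-2})/M$.
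\end{proof}

\subsection{Orthogonalizing distributions}

\begin{definition}
A distribution $\mu$ on $\bits^k$ \emph{orthogonalizes} $f:\bits^k\to\bits$ \emph{up to degree $d-1$} if $\inn{f,\chi_S}_\mu=0$ whenever $|S|<d$.
\end{definition}

\subsection{Threshold and approximate degree}

The \emph{threshold degree} of $f:\bits^k\to\bits$ is the smallest degree of a real polynomial $P$ with $fP>0$ everywhere on the cube. The \emph{$\eps$-approximate degree} is the smallest degree of one with $|f-P|\le\eps$ everywhere on the cube. The following classical duality (see \cite[Theorems 3.2 and 3.3]{She11}) is needed only for the applications in Sections~\ref{sec:pac} and~\ref{sec:agn}.

\begin{lemma}\label{lem:duality}
Let $f:\bits^k\to\bits$ and $d\ge1$.
\begin{enumerate}
\item[(a)] If $f$ has threshold degree at least $d$, then some $\mu$ orthogonalizes $f$ up to degree $d-1$.
\item[(b)] If $f$ has $\eps$-approximate degree at least $d$, then there are $g:\bits^k\to\bits$ and $\mu$ such that $\mu$ orthogonalizes $g$ up to degree $d-1$ and $\inn{f,g}_\mu>\eps$.
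\end{enumerate}
\end{lemma}
\begin{proof}
(a) Consider the vectors $(f(z)\chi_S(z))_{|S|<d}$ for $z\in\bits^k$. A linear functional that is positive on all of them would give a polynomial $P$ of degree less than $d$ with $fP>0$. So the origin is a convex combination of these vectors, and its weights form $\mu$.

(b) The $\ell_\infty$ distance from $f$ to the polynomials of degree less than $d$ exceeds $\eps$. By the duality of $\ell_\infty$ and $\ell_1$, some $\psi$ orthogonal to those polynomials has $\sum_z|\psi(z)|=1$ and $\sum_z\psi(z)f(z)>\eps$. Take $\mu=|\psi|$ and $g=\sgn\psi$, with $\sgn 0=1$.
\end{proof}

\subsection{Pattern restrictions}

From now on, $n>k$ is a multiple of $k$. Split $[n]$ into $k$ consecutive blocks of size $n/k$, and let $\cV$ consist of the sets that meet each block exactly once.

\begin{definition}[\cite{She11,GKK20}]
For $f:\bits^k\to\bits$, the \emph{$(n,k,f)$-pattern matrix class} consists of the functions
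\[ f_{V,w}(x)=f(x_V\oplus w),\qquad V\in\cV,\ w\in\bits^k . \]
A class $\cC$ is \emph{closed under pattern restrictions} if, for all such $n$ and $k$, whenever it contains $f$ it also contains $x\mapsto f(x_V\oplus w)$ for every $k$-set $V\subseteq[n]$ and every $w$.
\end{definition}

\section{Main theorem: correlational variance bounds via truncation}\label{sec:main}

Given a distribution $\mu$ on $\bits^k$, sample $x\sim D_{V,w}$ as follows: draw $z\sim\mu$, set $x_V=z\oplus w$, and fill the other coordinates with independent uniform bits. The label of this point is $f_{V,w}(x)=f(z)$. Let $\cA(f,\mu)$ list the pairs $(f_{V,w},D_{V,w})$ for all $V\in\cV$ and $w\in\bits^k$. This is exactly the family used in \cite{GKK20}.

\begin{theorem}\label{thm:main}
If $\mu$ orthogonalizes $f:\bits^k\to\bits$ up to degree $d-1$, then $\var(\cA(f,\mu))\le(k/n)^d$.
\end{theorem}
\begin{proof}
Fix $\phi:\bits^n\to[-1,1]$, and truncate it to
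\[ \phi_V=\sum_{T\subseteq V,\ |T|\ge d}\widehat\phi(T)\chi_T . \]
Every deleted monomial $\chi_T(x)$ has zero correlation with the label $f(z)$ under $D_{V,w}$. Indeed, if $T\not\subseteq V$, it has as a factor a uniform bit independent of everything else. If $T\subseteq V$ and $|T|<d$, it is up to sign a monomial in $z$ of degree less than $d$. So by Jensen's inequality and $f^2=1$,
\begin{equation}\label{eq:jensen}
\inn{f_{V,w},\phi}_{D_{V,w}}^2=\inn{f_{V,w},\phi_V}_{D_{V,w}}^2\le\ex_{x\sim D_{V,w}}\big[\phi_V(x)^2\big].
\end{equation}
Now average over $w$. The function $\phi_V$ stays fixed, while $z\oplus w$, and hence $x$, becomes uniform. Averaging over $V$ as well, Parseval's identity gives
\[ \ex_{V,w}\inn{f_{V,w},\phi}_{D_{V,w}}^2\le\ex_V\,\ex_{x\sim U}\big[\phi_V(x)^2\big]=\sum_{|T|\ge d}\pr_V[T\subseteq V]\,\widehat\phi(T)^2\le\Big(\frac kn\Big)^d . \]
The last step holds because $\pr_V[T\subseteq V]$ is $0$ if $T$ meets some block twice and $(k/n)^{|T|}$ otherwise, and the squared coefficients of $\phi$ sum to $\ex_U[\phi^2]\le1$.
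\end{proof}

Lemma~\ref{lem:adversary} with $\gamma=\frac13$ now gives the rest of Theorem~\ref{thm:main-intro}.

\begin{corollary}\label{cor:csq}
Under the same hypothesis, learning $\cA(f,\mu)$ to error $\frac13$ takes at least $\tau^2\big(p(n/k)^d-9\big)$ correlational queries of tolerance $\tau$.
\end{corollary}

This is at least $\frac13(n/k)^d\tau^2$ once $(n/k)^d\ge27$. For comparison, the explicit estimate behind the $\Omega(\cdot)$ in \cite{GKK20} is $(n/k)^d\tau^2-1$, from \cite[Theorem 7]{MS22}, with $p=1$ and $\tau<\frac1{10}$. The corollary is at least as strong throughout that range.

The variance bound cannot be improved. Let $f$ be the parity of the first $d$ bits and let $\mu$ be uniform. Then a monomial with one variable from each of the first $d$ blocks attains $(k/n)^d$.

The proof also uses less structure than the spectral one. Inequality \eqref{eq:jensen} treats each pair $(V,w)$ separately, and its right side does not mention $f$. The bound therefore persists if every pair $(V,w)$ is given its own function $f$, provided that $\mu$ orthogonalizes each of them up to degree $d-1$. Such a family need not come from a pattern matrix at all. Likewise, $V$ may range over all $k$-subsets of $[n]$, since $\pr_V[T\subseteq V]\le(k/n)^{|T|}$ still holds, and then $k$ need not divide $n$.

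\section{CSQ lower bounds for PAC learning from threshold degree}\label{sec:pac}

The reductions in this section and the next are those of \cite{GKK20}.

\begin{theorem}\label{thm:pac}
If $f:\bits^k\to\bits$ has threshold degree at least $d\ge1$, then distribution-free PAC learning of the $(n,k,f)$-pattern matrix class to error $\frac13$ takes at least $\tau^2\big(p(n/k)^d-9\big)$ correlational queries of tolerance $\tau$.
\end{theorem}
\begin{proof}
Take $\mu$ from Lemma~\ref{lem:duality}(a). A distribution-free learner for the class learns $\cA(f,\mu)$ in particular, so Corollary~\ref{cor:csq} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pac-intro}]
Let $f\in\cC$ be the given function on $k=n/2$ bits. By closure, $\cC$ contains the $(n,k,f)$-pattern matrix class. Apply Theorem~\ref{thm:pac}.
\end{proof}

With the degree bounds of \cite{MP69,She13}, this recovers the lower bounds of $2^{\Omega(n^{1/3})}\tau^2$ queries for polynomial-size DNF formulas \cite{MS22} and $2^{\Omega(n)}\tau^2$ queries for intersections of two halfspaces \cite{GKK20}.

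\section{CSQ lower bounds for agnostic learning from approximate degree}\label{sec:agn}

Here the labels come from the dual function $g$, and $f$ serves only to show that $\mathsf{opt}$ is small.

\begin{theorem}\label{thm:agn}
Let $f:\bits^k\to\bits$ have $\frac12$-approximate degree at least $d\ge1$, and let $0\le\eps<\frac14$. Then distribution-free agnostic learning of the $(n,k,f)$-pattern matrix class to excess error $\eps$ takes at least $\tau^2\big(p(n/k)^d-(\frac12-2\eps)^{-2}\big)$ correlational queries of tolerance $\tau$.
\end{theorem}
\begin{proof}
Lemma~\ref{lem:duality}(b) gives $g$ and $\mu$ such that $\mu$ orthogonalizes $g$ up to degree $d-1$ and $\inn{f,g}_\mu>\frac12$. On examples drawn from $D_{V,w}$ and labeled by $g_{V,w}$, the function $f_{V,w}$ has error $\pr_{z\sim\mu}[f(z)\ne g(z)]<\frac14$. Hence $\mathsf{opt}<\frac14$, and the agnostic learner learns $\cA(g,\mu)$ to error $\frac14+\eps$. This family has variance at most $(k/n)^d$ by Theorem~\ref{thm:main}. Apply Lemma~\ref{lem:adversary} with $\gamma=\frac12-2\eps$.
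\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:agn-intro}]
As before, $\cC$ contains the $(n,n/2,f)$-pattern matrix class of the given function. Enlarging a class cannot increase $\mathsf{opt}$, so an agnostic learner for $\cC$ is also one for this subclass. Apply Theorem~\ref{thm:agn} with $\eps=\frac1{100}$.
\end{proof}

With the degree bounds of \cite{NS94,Pat92}, this recovers the agnostic lower bounds in \cite{GKK20} of $2^{\Omega(\sqrt n)}\tau^2$ queries for conjunctions and $(n/k)^{\Omega(k)}\tau^2$ queries for $k$-sparse halfspaces. The results of that paper on hardness of approximation use the pattern matrix method only through the variance bound, so Theorem~\ref{thm:main} removes the spectral analysis from their proofs as well.

\begin{thebibliography}{KKMS08}

\bibitem[APS26]{APS26}
Josh Alman, Shyamal Patel, and Rocco~A. Servedio.
\newblock Learning functions of halfspaces.
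\newblock arXiv:2603.08700, 2026.

\bibitem[BT22]{BT22}
Mark Bun and Justin Thaler.
\newblock Approximate degree in classical and quantum computing.
\newblock {\em Foundations and Trends in Theoretical Computer Science}, 15(3--4):229--423, 2022.

\bibitem[CM17]{CM17}
Arkadev Chattopadhyay and Nikhil~S. Mande.
\newblock Dual polynomials and communication complexity of XOR functions.
\newblock arXiv:1704.02537, 2017.

\bibitem[DKRS23]{DKRS23}
Ilias Diakonikolas, Daniel Kane, Lisheng Ren, and Yuxin Sun.
\newblock SQ lower bounds for non-Gaussian component analysis with weaker assumptions.
\newblock In {\em NeurIPS}, 2023. arXiv:2403.04744.

\bibitem[Fel08]{Fel08}
Vitaly Feldman.
\newblock Evolvability from learning algorithms.
\newblock In {\em STOC}, pages 619--628, 2008.

\bibitem[Fel12]{Fel12}
Vitaly Feldman.
\newblock A complete characterization of statistical query learning with applications to evolvability.
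\newblock {\em Journal of Computer and System Sciences}, 78(5):1444--1459, 2012.

\bibitem[GKK20]{GKK20}
Aravind Gollakota, Sushrut Karmalkar, and Adam Klivans.
\newblock The polynomial method is universal for distribution-free correlational SQ learning.
\newblock arXiv:2010.11925, 2020. Revised August 2023.

\bibitem[JMS24]{JMS24}
Nirmit Joshi, Theodor Misiakiewicz, and Nathan Srebro.
\newblock On the complexity of learning sparse functions with statistical and gradient queries.
\newblock arXiv:2407.05622, 2024.

\bibitem[Kea98]{Kea98}
Michael Kearns.
\newblock Efficient noise-tolerant learning from statistical queries.
\newblock {\em Journal of the ACM}, 45(6):983--1006, 1998.

\bibitem[KKMS08]{KKMS08}
Adam~Tauman Kalai, Adam~R. Klivans, Yishay Mansour, and Rocco~A. Servedio.
\newblock Agnostically learning halfspaces.
\newblock {\em SIAM Journal on Computing}, 37(6):1777--1805, 2008.

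\bibitem[KP97]{KP97}
Matthias Krause and Pavel Pudl\'ak.
\newblock On the computational power of depth-2 circuits with threshold and modulo gates.
\newblock {\em Theoretical Computer Science}, 174(1--2):137--156, 1997.

\bibitem[KS04]{KS04}
Adam~R. Klivans and Rocco~A. Servedio.
\newblock Learning DNF in time $2^{\tilde O(n^{1/3})}$.
\newblock {\em Journal of Computer and System Sciences}, 68(2):303--318, 2004.

\bibitem[LMN93]{LMN93}
Nathan Linial, Yishay Mansour, and Noam Nisan.
\newblock Constant depth circuits, Fourier transform, and learnability.
\newblock {\em Journal of the ACM}, 40(3):607--620, 1993.

\bibitem[LRS15]{LRS15}
James~R. Lee, Prasad Raghavendra, and David Steurer.
\newblock Lower bounds on the size of semidefinite programming relaxations.
\newblock In {\em STOC}, 2015. arXiv:1411.6317.

\bibitem[MP69]{MP69}
Marvin Minsky and Seymour Papert.
\newblock {\em Perceptrons}.
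\newblock MIT Press, 1969.

\bibitem[MS22]{MS22}
Eran Malach and Shai Shalev-Shwartz.
\newblock When hardness of approximation meets hardness of learning.
\newblock {\em Journal of Machine Learning Research}, 23, 2022. arXiv:2008.08059.

\bibitem[NS94]{NS94}
Noam Nisan and Mario Szegedy.
\newblock On the degree of Boolean functions as real polynomials.
\newblock {\em Computational Complexity}, 4(4):301--313, 1994.

\bibitem[O'D14]{OD14}
Ryan O'Donnell.
\newblock {\em Analysis of Boolean Functions}.
\newblock Cambridge University Press, 2014.

\bibitem[Pat92]{Pat92}
Ramamohan Paturi.
\newblock On the degree of polynomials that approximate symmetric Boolean functions.
\newblock In {\em STOC}, pages 468--474, 1992.

\bibitem[She08]{She08}
Alexander~A. Sherstov.
\newblock Halfspace matrices.
\newblock {\em Computational Complexity}, 17:149--178, 2008.

\bibitem[She11]{She11}
Alexander~A. Sherstov.
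\newblock The pattern matrix method.
\newblock {\em SIAM Journal on Computing}, 40(6):1969--2000, 2011.

\bibitem[She13]{She13}
Alexander~A. Sherstov.
\newblock Optimal bounds for sign-representing the intersection of two halfspaces by polynomials.
\newblock {\em Combinatorica}, 33(1):73--96, 2013.

\end{thebibliography}

\end{document}
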